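\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\mbox{\sc opt}}
\newcommand{\bb}{\mathbf b}
\newcommand{\bi}{\mathbf b_{-i}}
\newcommand{\A}{\mathcal A}
\newcommand{\prob}[1]{\mbox{\rm Prob}\left[\,#1\,\right]}
\newcommand{\expec}[1]{\mbox{\rm E}\left[\,#1\,\right]}

\begin{document}

\title{Approximating the Optimal Revenue with Lotteries\\ Beyond Digital Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldberg and Ventre showed that a seller of a digital good, facing bidders whose valuations come from a known set of $d$ numbers, can use a truthful lottery to collect a $1/d$ fraction of the total value, and that the factor $d$ is optimal. We prove that the same factor $d$ is achievable in every finite environment in which the seller can refuse service to individual bidders. This includes combinatorial auctions with arbitrary multi-parameter valuations, provided that every bundle is worth either zero or one of the $d$ numbers. For non-zero values in $[1,H]$ we obtain the ratio $\ln H+e-1$. It improves to the optimal $\ln H+1$ when interests are known, that is, when the seller knows which outcomes are worthless to each bidder.

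We also determine the exact ratio of collusion-resistant lotteries, in the worst case over environments. For known interests and values $B_1<\dots<B_d$, $d\ge2$, it is $B_{d-1}/B_1+1-B_{d-1}/B_d$. Without known interests it is infinite. For known interests, the equivalence between collusion-resistance and truthfulness that holds for digital goods therefore extends to two values, and fails for three or more.
\end{abstract}

\section{Introduction}
An auctioneer has to choose one of many outcomes, such as an allocation of items, and wants to raise as much money as possible from a set of selfish bidders. If she knew their valuations, she would choose the outcome of largest total value and charge each bidder his value for it. We call this amount the optimal revenue, \opt. All that she knows, however, is a set $D$ containing the non-zero values.

Goldberg and Ventre \cite{GV} study this problem for a digital good. There, bidders do not compete, and each of them holds a single private number. By selling probabilities of winning, the auctioneer can collect $\opt/|D|$ on every bid vector. No better bound in terms of $|D|$ is possible, and resistance to collusion costs nothing. Their paper ends by proposing the study of lotteries in other settings. We ask how much of their result remains true when supply is limited and bidders have preferences among the outcomes.

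\subsection{Model and preliminaries}\label{sec:model}
A \emph{domain} $D$ is either a finite set $\{B_1,\dots,B_d\}$ with $0<B_1<\dots<B_d$, or an interval $[1,H]$ with $H>1$. We set $B_0=0$, write $L$ and $H$ for the smallest and largest elements of $D$, and let $x^+=\max\{x,0\}$.

An \emph{environment over $D$} consists of a finite set $\A$ of outcomes and of $n$ bidders. Bidder $i$ has a private valuation $v_i:\A\to D\cup\{0\}$ from a publicly known set $V_i$. The auctioneer chooses an outcome $a$ and a set $S$ of bidders to \emph{serve}. Bidder $i$ obtains $v_i(a)$ if $i\in S$, and $0$ otherwise. This freedom to refuse service, usually called downward closure, is assumed throughout. In a combinatorial auction, for instance, an outcome is a partition of the items, a bidder who is not served does not receive his bundle, and $D\cup\{0\}$ must contain the values of all bundles.

An environment has \emph{known interests} if, for every $i$, all the valuations in $V_i$ have the same support $\A_i\subseteq\A$. Bidder $i$ may still have a different private value for each outcome of $\A_i$. An environment is \emph{single-parameter} if, for every $i$, the valuations in $V_i$ are multiples of one $0/1$ function. A \emph{digital good} is the case $|\A|=1$, $V_i=D$, and it has both properties.

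A \emph{lottery} maps each bid vector $\bb=(b_1,\dots,b_n)$, $b_i\in V_i$, to a probability distribution over pairs $(a,S)$ and to non-negative prices $p_1(\bb),\dots,p_n(\bb)$. The utility of a bidder is his expected value minus his price. We always require \emph{voluntary participation}: a bidder who tells the truth has non-negative utility. A lottery is \emph{truthful} if telling the truth maximizes each bidder's utility, whatever the other bids $\bi$. It is \emph{collusion-resistant} if telling the truth maximizes the total utility of each coalition, whatever the bids outside it. It is \emph{$r$-approximate} if, for every $\bb$,
\[
\sum_i p_i(\bb)\ \ge\ \frac{\opt(\bb)}{r},\qquad\text{where}\quad \opt(\bb)=\max_{a\in\A}\sum_i b_i(a).
\]
We place no limit on computation.

To \emph{mix} lotteries, we average their distributions and their prices, with weights that do not depend on the bids. Mixing preserves voluntary participation, truthfulness and collusion-resistance. As in \cite{GV}, the prices remain deterministic. A \emph{universally truthful auction} is a mixture of truthful lotteries each of which chooses $(a,S)$ deterministically.

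The ratio that we try to match is the one for a single buyer, namely
\[
\rho(\{B_1,\dots,B_d\})=\sum_{j=1}^d\Bigl(1-\frac{B_{j-1}}{B_j}\Bigr),\qquad \rho([1,H])=\ln H+1.
\]
Thus $\rho(\{L,H\})=(2H-L)/H$, and the supremum of $\rho(D)$ over domains of size $d$ is $d$. The following lower bound is known (see \cite{BQ,EM,GV}); we include its short proof.

\begin{proposition}\label{prop:LB}
For a digital good with one bidder, no truthful lottery is $r$-approximate with $r<\rho(D)$.
\end{proposition}
\begin{proof}
Let $D$ be finite, and let $\lambda_j$ and $f_j$ be the win probability and the utility at value $B_j$. The price $B_j\lambda_j-f_j$ is at least $B_j/r$, so $\lambda_j\ge 1/r+f_j/B_j$. Truthfulness gives $f_{j+1}\ge f_j+(B_{j+1}-B_j)\lambda_j$, and hence $f_{j+1}/B_{j+1}\ge f_j/B_j+(1-B_j/B_{j+1})/r$. As $f_1\ge0$, we get $1\ge\lambda_d\ge\rho(D)/r$. For $[1,H]$, apply this to the subsets $\{H^{j/k}:0\le j\le k\}$ and let $k\to\infty$.
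\end{proof}

The same bound holds in a combinatorial auction that allows all monotone valuations with values in $D\cup\{0\}$, for any numbers of bidders and items. To see this, let one bidder want only the grand bundle, and let the others bid zero.

\subsection{Our contribution}
Our main result, Theorem~\ref{thm:finite}, is that \emph{every environment over a domain of size $d$ has a $d$-approximate truthful lottery}. By Proposition~\ref{prop:LB}, no smaller function of $d$ is possible. For a digital good our lottery is anonymous and collusion-resistant, so the theorem contains the upper bound of $d$ in \cite{GV}. Table~\ref{table} places it among our other bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
 & $D=\{L,H\}$ & $D=\{B_1,\dots,B_d\}$, $d\ge2$ & $D=[1,H]$\\
\hline
Digital good, either notion \cite{GV} & $\frac{2H-L}{H}$ & $d^{\,\star}$ & $\ln H+1$\\
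\hline\hline
\multicolumn{4}{|c|}{Truthful lotteries}\\
\hline
Known interests & $\frac{2H-L}{H}$ (Thm \ref{thm:two}) & $d^{\,\star}$ (Thm \ref{thm:finite}) & $\ln H+1$ (Thm \ref{thm:interval})\\
All environments & ${\frac{2H-L}{H}}^{\,\#}$ (Thm \ref{thm:separated}) & $d^{\,\star}$ (Thm \ref{thm:finite}) & $\le\ln H+e-1$ (Thm \ref{thm:interval})\\
\hline\hline
\multicolumn{4}{|c|}{Collusion-resistant lotteries (Thms \ref{thm:CR:UB} and \ref{thm:CR:LB})}\\
\hline
Known interests & $\frac{2H-L}{H}$ & $\frac{B_{d-1}}{B_1}+1-\frac{B_{d-1}}{B_d}$ & $H$\\
All environments & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\caption{Best ratios against \opt, in the worst case over the environments of each class. Every entry is tight, except possibly the one preceded by `$\le$'. The mark `$\star$' means that the worst case is also taken over the domains of size $d$. The entry marked `$\#$' assumes $H\ge2L$.}\label{table}
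\end{table}

One may ask for more, namely the digital-good ratio $\rho(D)$ on each individual finite domain. We achieve it in every environment when consecutive values differ by a factor of at least $2$ (Theorem~\ref{thm:separated}). For an arbitrary finite domain we achieve $\rho(D)+\frac12\ln\rho(D)+2$ (Theorem~\ref{thm:any}). Both auctions are universally truthful. Some loss is unavoidable: for $D=\{1,1+\delta\}$ and $\delta\to0$, the best ratio over all environments is $1+\Theta(\sqrt\delta)$, whereas $\rho(D)<1+\delta$ (Theorem~\ref{thm:close}).

The last two rows of the table settle how far the equivalence of \cite{GV} extends. In the worst case over environments with known interests, collusion-resistant lotteries match truthful ones if and only if $|D|\le2$ (Corollary~\ref{cor:equiv}). With three values, the truthful ratio is at most $3$, while the collusion-resistant ratio can be arbitrarily large. The lower bounds for collusion-resistance already hold in single-parameter environments.

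The difficulty in the truthful upper bounds lies in the multi-parameter valuations. In a single-parameter environment, one can post a random price and serve a largest feasible set of bidders who accept it. This is no longer truthful when a bidder can hide his interest in one outcome in order to obtain a better one. We start instead from the VCG auction with a reserve price, and then offer each winner a lottery that depends on his bid and on his VCG utility. The main step exploits the gap \emph{above} a value of the domain, which makes it possible to charge bidders with that value more. If the gap is small, then the next value is cheap to deal with. These two effects telescope to $d$. For collusion-resistance, we use a distribution over bid vectors under which coalitions limit the utility of a large group to that of a few bidders.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:simple} introduces our lotteries and applies them to $[1,H]$. Section~\ref{sec:two} treats two values, and Section~\ref{sec:finite} proves the main theorem. Section~\ref{sec:universal} gives the bounds in terms of $\rho(D)$, and Section~\ref{sec:CR} those for collusion-resistance. Open questions are collected in Section~\ref{sec:conclusions}.

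\subsection{Related works}\label{sec:related}
The closest work is \cite{GV}, whose bounds form the first row of Table~\ref{table}. It continues the study of competitive auctions for digital goods \cite{GHKSW}, a setting in which Chen, Gravin and Lu \cite{CGL} later characterized the attainable ratios for all monotone benchmarks. The quantity $\rho(D)$ is familiar from robust booking and pricing \cite{BQ,EM}.

For limited supply, sharp bounds against \opt\ are known for single-parameter bidders. The auctions of Caragiannis and Kalantzis \cite{CK} achieve $\ln H+1$ for one item. Anunrojwong, Balseiro and Besbes \cite{ABB} find the optimal ratio for one item and i.i.d.\ values with known support, and Anunrojwong \cite{Anu} extends this to identical units. Kleinberg and Yuan \cite{KY} compare revenue with welfare in Bayesian single-parameter environments.

For multi-parameter bidders, logarithmic guarantees from random prices are well established. They are known for unit-demand bidders \cite{GHKKKM}, and for additive bidders and unlimited supply \cite{LS,BBM}. Micali and Valiant \cite{MV} study unrestricted combinatorial auctions with no knowledge of the values, using a weaker benchmark and a different notion of resilience to collusion. Balcan, Prasad and Sandholm \cite{BPS} compare revenue with \opt\ in general environments with side information. For example, they obtain $\Omega(\opt/(k\log^kH))$ for types in a known $k$-dimensional subspace. Our contribution for intervals therefore lies in the constants, not in the logarithmic order. We know of no earlier tight bound in terms of $d$ for general multi-parameter environments.

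Several of our ingredients come from this literature. VCG with a reserve price is standard. Lemma~\ref{le:area} is the ``area under the demand curve'' argument of Balcan, Blum and Mansour \cite{BBM}, with winners counted in place of items. Random surcharges on VCG payments appear in \cite{MV,BPS}, and entry fees in \cite{Yao,CDW}. The lotteries of Lemma~\ref{le:gap} and Theorem~\ref{thm:separated} go beyond entry fees: their truthfulness depends on the gaps in the domain.

Goldberg and Hartline \cite{GH} characterize collusion-resistant mechanisms as those in which a bidder's win probability depends only on his own bid; such lotteries are called \emph{singular} in \cite{GV}. This characterization does not extend to finite domains. See Mihal\'ak, Penna and Widmayer \cite{MPW} for collusion-proof mechanisms with two values, and Section~\ref{sec:two} below. Our lower bound does not rely on it.

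\section{A simple lottery for intervals}\label{sec:simple}
We first describe a family of truthful lotteries for an arbitrary domain. For a reserve price $t\ge0$, let
\[
W_t(\bb)=\max_{a\in\A}\sum_i\bigl(b_i(a)-t\bigr)^+,
\]
and let $a_t$ be the first maximizer in a fixed order of $\A$. Put $z_i=b_i(a_t)$. Call $i$ a \emph{winner} if $z_i>t$, and let $N_t(\bb)$ be the number of winners. The \emph{contribution} of bidder $i$ is $u_i=W_t(\bb)-W_t(\bi)$, where $W_t(\bi)$ is the same maximum without $i$. Evaluating the latter at $a_t$ shows that $0\le u_i\le(z_i-t)^+$.

\begin{lemma}\label{le:area}
For every $\bb$, $\opt(\bb)=\int_0^H N_t(\bb)\,dt$.
\end{lemma}
\begin{proof}
As a function of $t$, $W_t(\bb)$ is the maximum of the finitely many affine functions $\sum_{i\in S}(b_i(a)-t)$. The maximum is attained by $a_t$ and the set of winners. Hence the derivative is $-N_t(\bb)$ at all but finitely many $t$. Finally, $W_0(\bb)=\opt(\bb)$ and $W_H(\bb)=0$.
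\end{proof}

Call a pair $(z,u)$ \emph{admissible} if $z\in D$, $z>t$ and $0\le u\le z-t$. A \emph{tariff} for the reserve $t$ consists of a non-decreasing function $U:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$, and of a probability $\lambda(z,u)$ for each admissible pair, such that
\begin{equation}\label{eq:tariff}
U(u+y-z)\ \ge\ U(u)+(y-z)\,\lambda(z,u)\qquad\text{for all admissible $(z,u)$ and all } y\in D\cup\{0\}.
\end{equation}
The lottery associated with a tariff chooses the outcome $a_t$, serves each winner $i$ with probability $\lambda(z_i,u_i)$, and charges him $\pi(z_i,u_i)$, where
\[
\pi(z,u)=z\,\lambda(z,u)-U(u).
\]
The other bidders are not served and pay nothing. The correlation between different winners is immaterial.

\begin{lemma}\label{le:tariff}
In every environment over $D$, the lottery associated with a tariff is truthful, satisfies voluntary participation and has non-negative prices.
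\end{lemma}
\begin{proof}
Taking $y=0$ in \eqref{eq:tariff} gives $\pi(z,u)\ge0$, because $U(u-z)=0$. Now fix $i$ and $\bi$, and let $u$ be the contribution of $i$ when he bids his valuation $v_i$. His utility is then $U(u)\ge0$. This holds also if he is not a winner, since in that case $u=0$.

A lie that does not make him a winner gives utility $0$. Consider a lie $b_i$ that makes him a winner, with outcome $a$ and contribution $u'$. Let $z=b_i(a)$ and $y=v_i(a)$. Then
\[
u\ \ge\ (y-t)^++\sum_{k\ne i}\bigl(b_k(a)-t\bigr)^+-W_t(\bi)\ =\ (y-t)^++u'-(z-t)\ \ge\ u'+y-z.
\]
By \eqref{eq:tariff} and the monotonicity of $U$, the utility of the lie is
\[
y\,\lambda(z,u')-\pi(z,u')=U(u')+(y-z)\lambda(z,u')\ \le\ U(u'+y-z)\ \le\ U(u).\qedhere
\]
\end{proof}

With known interests we also use the \emph{flat sale}. It chooses an outcome that belongs to the largest possible number $\nu$ of the sets $\A_i$, and serves those $\nu$ bidders at price $L$. It ignores the bids, so it is collusion-resistant.

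\begin{lemma}\label{le:mix}
Suppose that for every $t\in(0,H)$ there is a tariff whose prices at admissible pairs are all at least $c(t)>0$.\footnote{We assume that $c$ and the tariffs are Borel functions of their arguments, including $t$, and that the integrals below are finite. This is evident in each application.} Then every environment over $D$ has a truthful lottery with ratio $\int_0^H dt/c(t)$, and every environment with known interests has one with ratio $1+\int_L^H dt/c(t)$.
\end{lemma}
\begin{proof}
Let $r$ denote the claimed ratio. In the first case, mix the lotteries of the tariffs with density $1/(r\,c(t))$ on $(0,H)$. The lottery for $t$ collects at least $c(t)N_t(\bb)$, so by Lemma~\ref{le:area} the mixture collects at least $\opt(\bb)/r$. In the second case, use this density on $(L,H)$ and give the remaining weight $1/r$ to the flat sale. Since $N_t(\bb)\le\nu$, the flat sale collects $L\nu\ge\int_0^LN_t(\bb)\,dt$, and we conclude in the same way.
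\end{proof}

Let $G$ be the distribution function of a non-negative random variable. Since $G$ is non-decreasing, the functions $U(u)=\int_0^uG(x)\,dx$ and $\lambda(z,u)=G(u)$ satisfy \eqref{eq:tariff}. We call this a \emph{fee tariff}. It is the average, over a fee $\phi$ drawn from $G$, of the tariffs with $U(u)=(u-\phi)^+$ that serve a winner exactly when $u\ge\phi$. Thus it gives a universally truthful auction. The fee $\phi=0$ gives the \emph{plain tariff}, whose price is $z-u\ge t$. We can do better when the winners' bids are bounded away from $t$.

\begin{lemma}\label{le:exp}
Let $0<t<B$, suppose that $D$ has no element in $(t,B)$, and put $s=1-t/B$. Then there is a fee tariff for $t$ whose prices are at least $Be^{-s}$.
\end{lemma}
\begin{proof}
Take $G(u)=\min\{1,e^{u/B-s}\}$ for $u\ge0$. Every admissible pair has $z\ge B$. If $u\le sB$, then $U(u)=B(G(u)-e^{-s})$, and so $\pi(z,u)=(z-B)G(u)+Be^{-s}\ge Be^{-s}$. If $u>sB$, then $G(u)=1$ and $U(u)=B(1-e^{-s})+u-sB$. As $sB=B-t$, we get $\pi(z,u)=(z-u-t)+Be^{-s}\ge Be^{-s}$.
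\end{proof}

Now let $D=[1,H]$. For $t\ge1$ use the plain tariff, so that $c(t)=t$. For $t<1$ use Lemma~\ref{le:exp} with $B=1$, so that $c(t)=e^{t-1}$. The integral of $1/c$ is $\ln H$ over $(1,H)$ and $e-1$ over $(0,1)$. Lemma~\ref{le:mix} gives our first result.

\begin{theorem}\label{thm:interval}
Every environment over $[1,H]$ has a $(\ln H+e-1)$-approximate universally truthful auction. If interests are known, it has a $(\ln H+1)$-approximate one.
\end{theorem}

\section{Domains with two values}\label{sec:two}
Let $D=\{L,H\}$ with $L<H$. When interests are known, the result of \cite{GV} for two values extends in full, collusion-resistance included.

The \emph{top sale} chooses an outcome for which the number $\eta$ of bids equal to $H$ is largest, and serves those $\eta$ bidders at price $H$. A truthful bidder has utility zero, and no bid vector gives any bidder a positive utility. The top sale is therefore collusion-resistant, on any domain.

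\begin{theorem}\label{thm:two}
Every environment over $\{L,H\}$ with known interests has a $\frac{2H-L}{H}$-approximate collusion-resistant lottery.
\end{theorem}
\begin{proof}
Mix the flat sale and the top sale with weights $\frac{H}{2H-L}$ and $\frac{H-L}{2H-L}$. The revenue is $\frac{H}{2H-L}\bigl(L\nu+(H-L)\eta\bigr)$. Each outcome receives at most $\nu$ non-zero bids, of which at most $\eta$ equal $H$. Hence $\opt(\bb)\le L\nu+(H-L)\eta$.
\end{proof}

It is observed in \cite{GV} that singular lotteries have no constant ratio for one item and two values. There is no conflict with Theorem~\ref{thm:two}, since the top sale is not singular.

Without known interests, the ratio $(2H-L)/H$ is still achieved by a truthful lottery if $H\ge2L$, as we prove in Theorem~\ref{thm:separated}. We now show that it cannot be achieved when the two values are close.

\begin{theorem}\label{thm:close}
For $0<\delta<1$, let $r(\delta)$ be the infimum of the numbers $r$ such that every environment over $\{1,1+\delta\}$ has an $r$-approximate truthful lottery. Then, as $\delta\to0$,
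\[
1+\sqrt{\delta/2}-O(\delta)\ \le\ r(\delta)\ \le\ \frac{1+\sqrt\delta}{1-\sqrt\delta}.
\]
The lower bound holds already for unit-demand bidders.
\end{theorem}
\begin{proof}
For the upper bound, use the plain tariff with $t=1-\sqrt\delta$. Since $z-t\ge z\sqrt\delta$ for $z\ge1$, we have $(\sqrt\delta+\delta)N_t(\bb)\ge W_t(\bb)\ge\sqrt\delta\,\opt(\bb)$. The revenue is at least $tN_t(\bb)$, and the bound follows.

For the lower bound, let $k=\lceil\sqrt{2/\delta}\,\rceil+1$, so that $\delta\binom k2\ge1$, and take $\delta$ small enough that $\delta k<1$. Let $n$ be a multiple of $k$. There are $k$ kinds of items, with $n/k$ copies of each, and an outcome assigns at most one copy to each bidder. A bidder of \emph{type} $j\in\{1,\dots,k\}$ values kind $h$ at $0$ if $h<j$, at $1$ if $h=j$, and at $1+\delta$ if $h>j$. Draw the types independently and uniformly. Giving copies of kind $j$ to bidders of type $j$ shows, by the law of large numbers, that $\expec{\opt}\ge n-o(n)$.

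Fix a truthful lottery and pick a bidder uniformly at random. Conditional on his type being $j$, let $f_j$ be his expected utility, and let $x_j(h)$ be the probability that he is served with kind $h$. Put
\[
w_j=\sum_{h\ge j}x_j(h)\le1,\qquad \zeta=\sum_{j=1}^k(1-w_j).
\]
The supply of kind $h$ gives $\sum_jx_j(h)\le1$. Adding these constraints for the kinds above $j$, we get $w_j-x_j(j)+\sum_{j'>j}w_{j'}\le k-j$, that is, $w_j-x_j(j)\le\sum_{j'>j}(1-w_{j'})$. Consequently
\[
w_j-x_j(j)\le\zeta\qquad\text{and}\qquad x_j(j)\ge(1-\zeta)^+.
\]
Type $j-1$ values every kind at least as much as type $j$ does, and values kind $j$ by $\delta$ more. The types are independent, so truthfulness gives $f_{j-1}\ge f_j+\delta x_j(j)$. Since $f_k\ge0$, it follows that $\sum_jf_j\ge\delta\binom k2(1-\zeta)^+\ge(1-\zeta)^+$. The expected revenue is therefore
\[
\frac nk\sum_{j=1}^k\Bigl(w_j+\delta\bigl(w_j-x_j(j)\bigr)-f_j\Bigr)\ \le\ \frac nk\Bigl(k-(1-\delta k)\zeta-(1-\zeta)^+\Bigr)\ \le\ n\Bigl(1-\frac1k+\delta\Bigr),
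\]
where the last step uses $\zeta+(1-\zeta)^+\ge1$. Letting $n\to\infty$, we obtain $r(\delta)\ge1+1/k-\delta=1+\sqrt{\delta/2}-O(\delta)$.
\end{proof}

\section{General finite domains}\label{sec:finite}
By Theorem~\ref{thm:close}, close values make general environments harder than digital goods. On the other hand, close values make $\rho(D)$ smaller than $d$. Our main theorem shows that the second effect always compensates for the first.

\begin{theorem}\label{thm:finite}
Every environment over a domain $\{B_1,\dots,B_d\}$ has a $d$-approximate truthful lottery. For a digital good, this lottery is anonymous and collusion-resistant.
\end{theorem}
\begin{proof}
Put $\beta_j=B_j/B_{j+1}$ for $0\le j<d$, and $\beta_d=0$. Note that $\beta_0=0$. We first construct a tariff that is good when the gap above $B_j$ is large (Lemma~\ref{le:gap}). We then bound the cost of using the better of this tariff and that of Lemma~\ref{le:exp} (Lemma~\ref{le:integral}).

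\begin{lemma}\label{le:gap}
Let $t>0$ satisfy $B_{j-1}\le t<B_j$, and put $s=1-t/B_j$. Then there is a tariff for $t$ whose prices are at least $B_j(1-\beta_js)$.
\end{lemma}
\begin{proof}
If $j=d$, every admissible pair has $z=B_d$. Then $U=0$ and $\lambda=1$ satisfy \eqref{eq:tariff}, and the price is $B_d$.

Let $j<d$, and write $B=B_j$, $B'=B_{j+1}$ and $\beta=B/B'$. Define
\[
U(u)=\beta\,u^++(1-\beta)(u-sB)^+.
\]
This function is convex, with successive slopes $0$, $\beta$ and $1$. An admissible pair has either $z\ge B'$ or $z=B$.

\emph{Case $z\ge B'$.} Let $\lambda(z,u)$ be the right derivative of $U$ at $u$. Convexity gives \eqref{eq:tariff}. If $u<sB$, then
\[
\pi(z,u)=\beta(z-u)\ge\beta(B'-sB)=B(1-\beta s).
\]
If $u\ge sB$, then $z-u\ge t=(1-s)B$ gives
\[
\pi(z,u)=z-u+(1-\beta)sB\ge B(1-\beta s).
\]

\emph{Case $z=B$.} Here $0\le u\le B-t=sB$. In place of the derivative we take the slope of a chord:
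\[
\lambda(B,u)=\frac{U(u+B'-B)-U(u)}{B'-B}\in[0,1].
\]
By convexity, the quotient $\bigl(U(u+y-B)-U(u)\bigr)/(y-B)$ is non-decreasing in $y\ne B$. So it is at least $\lambda(B,u)$ for $y\ge B'$, and at most $\lambda(B,u)$ for $y<B$. In both ranges, multiplying by $y-B$ gives \eqref{eq:tariff}. The case $y=B$ is trivial, and $D$ has no element strictly between $B$ and $B'$. Thus \eqref{eq:tariff} holds for all $y\in D\cup\{0\}$.

To bound the price, note that $U(u)=\beta u$ and that $U(x)\ge x-(1-\beta)sB$ for all $x$. Hence
\[
\lambda(B,u)\ \ge\ 1-\frac{(1-\beta)(sB-u)}{B'-B}\ =\ 1-\frac{sB-u}{B'},
\]
and $\pi(B,u)\ge B-\beta(sB-u)-\beta u=B(1-\beta s)$.
\end{proof}

\begin{lemma}\label{le:integral}
For $0\le\beta<1$,
\[
I(\beta):=\int_0^1\min\Bigl\{e^s,\frac1{1-\beta s}\Bigr\}\,ds\ \le\ 1+\beta.
\]
\end{lemma}
\begin{proof}
The two functions
\[
F_1(\beta)=\int_0^1\frac{ds}{1-\beta s},\qquad F_2(\beta)=\int_0^{3/4}\frac{ds}{1-\beta s}+e-e^{3/4}
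\]
are upper bounds on $I(\beta)$, and both are convex in $\beta$. We have $F_1(0)=1$ and $F_1(2/3)=\frac32\ln3<1.65<5/3$. So $F_1(\beta)\le1+\beta$ on $[0,2/3]$. Next, $e-e^{3/4}<0.602$ gives $F_2(2/3)<\frac32\ln2+0.602<1.65$ and $F_2(1)<\ln4+0.602<1.99$. So $F_2(\beta)\le1+\beta$ on $[2/3,1]$.
\end{proof}

For positive $t\in[B_{j-1},B_j)$, take the tariff of Lemma~\ref{le:exp} with $B=B_j$ or that of Lemma~\ref{le:gap}, whichever has the larger guarantee. Then $c(t)=B_j\max\{e^{-s},1-\beta_js\}$, where $s=1-t/B_j$. By Lemma~\ref{le:mix} and the change of variable from $t$ to $s$, there is a truthful lottery with ratio
\[
r=\sum_{j=1}^d\int_0^{1-\beta_{j-1}}\min\Bigl\{e^s,\frac1{1-\beta_js}\Bigr\}\,ds.
\]
The integrands are at least $1$ on $[0,1]$, so the $j$-th term is at most $I(\beta_j)-\beta_{j-1}$. Lemma~\ref{le:integral} now yields
\[
r\ \le\ \sum_{j=1}^d\bigl(1+\beta_j-\beta_{j-1}\bigr)=d+\beta_d-\beta_0=d.
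\]

For a digital good, $z_i=b_i$ and $u_i=(b_i-t)^+$. The offer made to a bidder is then a function of his own bid, and it is the same function for all bidders. So the lottery is anonymous. No bidder can affect the utility of another, and therefore truthfulness implies collusion-resistance.
\end{proof}

\section{Universally truthful auctions}\label{sec:universal}
We now compare the revenue with $\rho(D)$ for a given finite domain. When the values are well separated, a deterministic tariff recovers $\rho(D)$ exactly. It rounds each contribution down to a sum of distinct gaps of the domain.

\begin{theorem}\label{thm:separated}
Let $D=\{B_1,\dots,B_d\}$ with $B_{j+1}\ge2B_j$ for $1\le j<d$. Then every environment over $D$ has a $\rho(D)$-approximate universally truthful auction.
\end{theorem}
\begin{proof}
Fix a positive $t\in[B_{j-1},B_j)$. We construct a tariff with $\lambda=1$ and prices at least $B_j$. Its lottery is deterministic, and Lemma~\ref{le:mix} then gives the ratio $\sum_j(B_j-B_{j-1})/B_j=\rho(D)$.

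Let $\Delta_h=B_{h+1}-B_h$, so that $\Delta_h\ge B_h$. Let $C$ be the set of sums $\sum_{h\in T}\Delta_h$ with $T\subseteq\{j,\dots,d-1\}$, including the empty sum. Define $U(u)$ as the largest element of $C$ that is at most $u^+$.

Take an admissible pair $(z,u)$, with $z=B_m$ and $m\ge j$. For $h\ge m$ we have $u<B_m\le\Delta_h$. So $U(u)=\sum_{h\in T}\Delta_h$ for some $T\subseteq\{j,\dots,m-1\}$. In particular $U(u)\le B_m-B_j$, and the price $z-U(u)$ is at least $B_j$.

To prove \eqref{eq:tariff}, put $x=U(u)+y-z$. We must show that $U(u+y-z)\ge x$, which is clear if $x\le0$. Let $x>0$. Since $x\le u+y-z$, it suffices to show that $x\in C$. We have $y>z-U(u)\ge B_j$, so $y=B_k$ with $k>j$. If $k\ge m$, then $x$ is the sum of the gaps indexed by $T\cup\{m,\dots,k-1\}$. If $k<m$, then $T$ contains every $h\in\{k,\dots,m-1\}$. Indeed, if such an $h$ were missing, we would have $U(u)\le B_m-B_j-\Delta_h$, and hence $x\le B_k-B_j-\Delta_h<0$. Thus $x$ is the sum of the gaps indexed by $T\setminus\{k,\dots,m-1\}$.
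\end{proof}

Without separation, we can still match $\rho(D)$ up to a term of lower order. One fee tariff with no reserve is enough.

\begin{theorem}\label{thm:any}
Every environment over a finite domain $D$ has a universally truthful auction with ratio at most $\rho(D)+\frac12\ln\rho(D)+2$.
\end{theorem}
\begin{proof}
Write $\delta_j=1-B_{j-1}/B_j$ and $\rho=\rho(D)=\sum_j\delta_j\ge1$. Define $g_0=1$, and recursively $x_j=\delta_j/g_{j-1}\in(0,1]$ and $g_j=g_{j-1}e^{x_j}$. For $u\in[B_{j-1},B_j]$, let
\[
g(u)=\max\bigl\{g_{j-1},\ g_je^{u/B_j-1}\bigr\}.
\]
The two expressions agree at $\theta_j=B_j-(B_j-B_{j-1})/g_{j-1}$, which lies in $[B_{j-1},B_j]$. So $g$ is continuous and non-decreasing, with $g(B_j)=g_j$. Let $J(u)=\int_0^ug(x)\,dx$. We claim that
\begin{equation}\label{eq:J}
J(u)\le(g(u)-1)B_j\quad\text{on }[B_{j-1},B_j],\qquad\text{with equality at }u=B_j.
\end{equation}
By induction, $J(B_{j-1})=(g_{j-1}-1)B_{j-1}$. On $[B_{j-1},\theta_j]$ the function $g$ equals $g_{j-1}$, so $J$ increases to $(g_{j-1}-1)B_j$. On $[\theta_j,B_j]$ we have $J'=g=B_jg'$, so equality persists. This proves \eqref{eq:J}.

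Use the reserve $t=0$ and the fee tariff with $G=g/g_d$ on $[0,B_d]$. For an admissible pair $(z,u)$, let $j\ge1$ be the least index with $u\le B_j$. Then $z\ge B_j$, and \eqref{eq:J} gives
\[
g_d\,\pi(z,u)=z\,g(u)-J(u)\ \ge\ z+(g(u)-1)(z-B_j)\ \ge\ z.
\]
The winners' bids for $a_0$ add up to $\opt(\bb)$, so the auction is $g_d$-approximate.

It remains to bound $g_d$. On $[0,1]$ we have $e^x\le1+x+x^2/2+x^3/4$, and so $g_j-g_{j-1}\le\delta_j+x_j/2+x_j^2/4$. We also have $1-e^{-x}\ge x/2$, and so $x_j^2\le x_j/g_{j-1}\le2(1/g_{j-1}-1/g_j)$. Summing over $j$ and using $\sum_jx_j=\ln g_d$, we get $g_d\le\rho+\frac12\ln g_d+\frac32$. Finally, $g_j-g_{j-1}\le(e-1)\delta_j$ gives $g_d\le e\rho$, that is, $\ln g_d\le\ln\rho+1$.
\end{proof}

\section{Collusion-resistant and truthful lotteries}\label{sec:CR}
We turn to the best ratio of collusion-resistant lotteries. For $d\ge2$, define
\[
\kappa(\{B_1,\dots,B_d\})=\frac{B_{d-1}}{B_1}+1-\frac{B_{d-1}}{B_d},\qquad\kappa([1,H])=H.
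\]
The upper bound uses the two sales of Theorem~\ref{thm:two}, with different weights.

\begin{theorem}\label{thm:CR:UB}
If $|D|\ge2$, every environment over $D$ with known interests has a $\kappa(D)$-approximate collusion-resistant lottery.
\end{theorem}
\begin{proof}
For $[1,H]$, use the flat sale. For a finite domain, let $M=B_{d-1}$ and $\kappa=\kappa(D)$. Mix the flat sale and the top sale with weights $M/(L\kappa)$ and $(1-M/H)/\kappa$. The revenue is $\bigl(M\nu+(H-M)\eta\bigr)/\kappa\ge\opt(\bb)/\kappa$.
\end{proof}

This lottery treats all the values below $H$ alike. We show that, in the worst case, a collusion-resistant lottery can do no better.

\begin{theorem}\label{thm:CR:LB}
Let $|D|\ge2$.
\begin{enumerate}
\item[(a)] For every $r<\kappa(D)$, some single-parameter environment over $D$ with known interests has no $r$-approximate collusion-resistant lottery.
\item[(b)] For every $r$, some single-parameter environment over $D$, in which bidders may also have value zero, has no $r$-approximate collusion-resistant lottery.
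\end{enumerate}
\end{theorem}
\begin{proof}
Let $X=D$ for part (a) and $X=D\cup\{0\}$ for part (b), and let $L_0=\min X$. The environment has $K$ outcomes and $K$ groups of $m$ bidders. A member of group $k$ has a private value in $X$ for outcome $k$, and value $0$ for the other outcomes. We first show that some group gains very little from being the only one with high values.

\begin{lemma}\label{le:group}
For every $m$ there is a $K$ such that every collusion-resistant lottery has a group $k$ with the following property. When all members of group $k$ truthfully bid $H$ and all other bidders bid $L_0$, the total utility of group $k$ is at most $4H$.
\end{lemma}
\begin{proof}
For $\ell\in\{0,\dots,m\}^K$, let $\bb^\ell$ be the bid vector in which, for each $k$, the first $\ell_k$ members of group $k$ bid $H$ and the others bid $L_0$. Let $F_k(\ell)$ be the total utility of group $k$ when these bids are truthful, and let $y_k(\ell)$ be the probability of outcome $k$. Voluntary participation gives $F_k(\ell)\ge0$. Prices are non-negative, so $\sum_kF_k(\ell)\le mH$. Moreover, $\sum_ky_k(\ell)=1$. Write $\mathbf e_k$ for the $k$-th unit vector. We have to bound $\mu=\min_kF_k(m\mathbf e_k)$, and we use two kinds of coalitions.

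First, let $\ell_k\ge1$ and let the true values be $\bb^{\ell-\mathbf e_k}$. Group $k$ can produce the bid vector $\bb^\ell$ by having one member overbid. Its total utility is then at least $F_k(\ell)-(H-L_0)y_k(\ell)$. Collusion-resistance gives
\begin{equation}\label{eq:step}
F_k(\ell)\ \le\ F_k(\ell-\mathbf e_k)+H\,y_k(\ell)\qquad\text{if }\ell_k\ge1.
\end{equation}

Second, let the true values be $\bb^\ell$, with $\ell_h=m$ for some $h$. The union of the groups $k$ with $\ell_k\ge1$ can produce the bid vector $\bb^{m\mathbf e_h}$, by having all its members outside group $h$ bid $L_0$. Group $h$ then has total utility at least $\mu$. Every other member bids at most his value, so his utility is non-negative by voluntary participation. Collusion-resistance gives
\begin{equation}\label{eq:withdraw}
\sum_{k:\,\ell_k\ge1}F_k(\ell)\ \ge\ \mu\qquad\text{if }\max_k\ell_k=m.
\end{equation}

Draw $\ell_1,\dots,\ell_K$ independently, with $\prob{\ell_k=j}$ proportional to $m^{-j}$ for $0\le j\le m$. Choose $K$ so large that $\max_k\ell_k=m$ with probability at least $1/2$. If $P(\ell)$ is the probability of $\ell$, then $P(\ell)=P(\ell-\mathbf e_k)/m$ whenever $\ell_k\ge1$. By \eqref{eq:withdraw} and then \eqref{eq:step},
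\begin{align*}
\frac\mu2\ \le\ \sum_k\sum_{\ell:\,\ell_k\ge1}P(\ell)F_k(\ell)
&\le\ \frac1m\sum_k\sum_{\ell:\,\ell_k\ge1}P(\ell-\mathbf e_k)F_k(\ell-\mathbf e_k)+H\sum_\ell P(\ell)\sum_ky_k(\ell)\\
&\le\ \frac1m\sum_\ell P(\ell)\sum_kF_k(\ell)+H\ \le\ 2H.\qedhere
\end{align*}
\end{proof}

Take $K$ as in Lemma~\ref{le:group}, fix a collusion-resistant lottery, and let $k$ be the group that the lemma provides. Fix $M\in D$ with $M<H$, and put $q=\lfloor mL_0/H\rfloor$. Let $\bb$ be the bid vector in which $q$ members of group $k$ bid $H$, its other members bid $M$, and everybody else bids $L_0$. On input $\bb$, let $y$ be the probability of outcome $k$. Let $\sigma$ be the expected number of members of group $k$ who bid $M$ and are served in outcome $k$.

Suppose that all members of group $k$ have value $H$ and submit their bids in $\bb$. By voluntary participation at $\bb$, their total utility is at least $(H-M)\sigma$. By Lemma~\ref{le:group} and collusion-resistance, $\sigma\le4H/(H-M)$. Voluntary participation also bounds the revenue by the expected declared value of the served bidders. Therefore
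\[
\sum_ip_i(\bb)\ \le\ y\,qH+M\sigma+(1-y)\,mL_0\ \le\ mL_0+\frac{4HM}{H-M},
\]
while $\opt(\bb)\ge mM+q(H-M)$.

Let $m\to\infty$. In part (b) we have $L_0=0$, so the revenue stays bounded and $\opt(\bb)$ does not. In part (a) we have $L_0=L$, and the resulting lower bound on the ratio tends to $M/L+1-M/H$. For a finite domain, take $M=B_{d-1}$. For $[1,H]$, take $M$ close enough to $H$.
\end{proof}

\begin{corollary}\label{cor:equiv}
In the worst case over the environments over $D$ with known interests, collusion-resistant and truthful lotteries have the same optimal ratio if and only if $|D|\le2$.
\end{corollary}
\begin{proof}
For $|D|=1$, the flat sale collects \opt. For $|D|=2$, combine Theorem~\ref{thm:two} and Proposition~\ref{prop:LB}. In the remaining cases the collusion-resistant ratio is $\kappa(D)$, by Theorems~\ref{thm:CR:UB} and~\ref{thm:CR:LB}. For $[1,H]$, the truthful ratio is $\ln H+1<H$. For a finite domain with $d\ge3$, let $M=B_{d-1}>L$. Apply Lemma~\ref{le:mix} with the plain tariff for $t<M$ and the tariff of Lemma~\ref{le:gap} for $t\ge M$. The resulting ratio is $1+\ln(M/L)+1-M/H$. This is less than $\kappa(D)$, because $1+\ln x<x$ for $x>1$.
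\end{proof}

\section{Conclusions}\label{sec:conclusions}
The two parts of the result of Goldberg and Ventre behave differently outside digital goods. The factor $d$ for truthful lotteries needs neither unlimited supply nor single-parameter bidders; it is enough that the auctioneer can refuse service. The equivalence with collusion-resistance, in the worst case over environments with known interests, holds only up to two values.

Some questions remain. We have not determined the exact truthful ratio of every individual domain. For $[1,H]$ without known interests, it lies between $\ln H+1$ and $\ln H+e-1$. For finite domains, we do not know whether the term $\frac12\ln\rho(D)$ in Theorem~\ref{thm:any} is necessary. Finally, the proof of Theorem~\ref{thm:finite} gives truthfulness only in expectation, while Theorem~\ref{thm:any} gives a universally truthful auction with ratio $d+\frac12\ln d+2$. For digital goods the two notions are equivalent \cite{GV}. It is open whether universally truthful auctions can achieve the ratio $d$ in every environment.

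\begin{thebibliography}{99}
\small

\bibitem{Anu} J.~Anunrojwong. Robust multi-unit auctions. arXiv:2612.43099.

\bibitem{ABB} J.~Anunrojwong, S.~R. Balseiro, and O.~Besbes. Robust auction design with support information. arXiv:2305.09065.

\bibitem{BBM} M.-F. Balcan, A.~Blum, and Y.~Mansour. Item pricing for revenue maximization. In \emph{Proc.\ EC}, 2008.

\bibitem{BPS} M.-F. Balcan, S.~Prasad, and T.~Sandholm. Bicriteria multidimensional mechanism design with side information. arXiv:2302.14234.

\bibitem{BQ} M.~O. Ball and M.~Queyranne. Toward robust revenue management: competitive analysis of online booking. \emph{Operations Research}, 57(4), 2009.

\bibitem{CDW} Y.~Cai, N.~R. Devanur, and S.~M. Weinberg. A duality-based unified approach to Bayesian mechanism design. In \emph{Proc.\ STOC}, 2016. arXiv:1812.01577.

\bibitem{CK} I.~Caragiannis and G.~Kalantzis. Randomized learning-augmented auctions with revenue guarantees. arXiv:2401.13384.

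\bibitem{CGL} N.~Chen, N.~Gravin, and P.~Lu. Optimal competitive auctions. In \emph{Proc.\ STOC}, 2014. arXiv:1401.0880.

\bibitem{EM} S.~S. Eren and C.~Maglaras. Monopoly pricing with limited demand information. \emph{Journal of Revenue and Pricing Management}, 9, 2010.

\bibitem{GH} A.~V. Goldberg and J.~D. Hartline. Collusion-resistant mechanisms for single-parameter agents. In \emph{Proc.\ SODA}, 2005.

\bibitem{GHKSW} A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks, and A.~Wright. Competitive auctions. \emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem{GV} P.~W. Goldberg and C.~Ventre. Using lotteries to approximate the optimal revenue. arXiv:1110.1980.

\bibitem{GHKKKM} V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{Proc.\ SODA}, 2005.

\bibitem{KY} R.~Kleinberg and Y.~Yuan. On the ratio of revenue to welfare in single-parameter mechanism design. In \emph{Proc.\ EC}, 2013. arXiv:1305.0534.

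\bibitem{LS} A.~Likhodedov and T.~Sandholm. Approximating revenue-maximizing combinatorial auctions. In \emph{Proc.\ AAAI}, 2005.

\bibitem{MV} S.~Micali and P.~Valiant. Resilient mechanisms for truly combinatorial auctions. Technical Report MIT-CSAIL-TR-2008-067, 2008.

\bibitem{MPW} M.~Mihal\'ak, P.~Penna, and P.~Widmayer. Bribeproof mechanisms for two-values domains. arXiv:1512.04277.

\bibitem{Yao} A.~C.-C. Yao. An $n$-to-1 bidder reduction for multi-item auctions and its applications. In \emph{Proc.\ SODA}, 2015.

\end{thebibliography}

\end{document}
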